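# NEAR-OPTIMAL GLOBAL SOLUTION OF THE CONTINUOUS LENGTH CONSTRAINED MINIMUM COST PATH PROBLEM FOR SMOOTH POSITIVE COSTS IN FREE SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Continuous Length-Constrained Minimum Cost Path Problem (C-LCMCPP) asks for a path of bounded Euclidean length that minimizes a line integral. Existing global methods either solve a constrained path problem in a large network or add a dimension to the Eikonal equation. We determine the complexity of the problem, up to logarithmic factors, for paths in all of $\mathbb R^d$ and costs that are bounded away from zero and have smoothness $s\ge2$. For fixed $d$, $s$, and bounds on the data, a deterministic algorithm finds a feasible path and a guaranteed lower bound, with a gap of at most $\varepsilon$, in time $\varepsilon^{-d/s}\log^{O(1)}(1/\varepsilon)$. In the same time it finds the optimal value, to this accuracy, for every end point in a grid of spacing $\varepsilon^{1/s}$. It needs no convexity, nondegeneracy, or strong duality. Unless the bounds on the data are small, any deterministic method needs order $\varepsilon^{-d/s}$ function values, even for one end point and no constraint. We also show that the free space assumption matters. Under the Strong Exponential Time Hypothesis, the problem in planar rectangles cannot be solved in time $O(\varepsilon^{-\gamma})$ for any $\gamma<1/2$, however large $s$ is.

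**Key words.** constrained shortest paths, Eikonal equations, global optimization, computational complexity, ray tracing

**AMS subject classifications.** 65K10, 65Y20, 90C26, 68Q17

## 1. Introduction.

A vehicle crossing a hazardous region must usually balance risk against a limited supply of fuel or time. Given a domain $\Omega\subseteq\mathbb R^d$, positive functions $F$ and $G$, points $a\neq b$, and a budget $L$, the problem is

$$
\begin{aligned}
\min_p\ J[p]&=\int_0^1F(p(t))\,\|p'(t)\|\,dt\\
\text{s.t. } W[p]&=\int_0^1G(p(t))\,\|p'(t)\|\,dt\le L,
\end{aligned}\tag{1.1}
$$

where $p$ ranges over Lipschitz paths in $\Omega$ from $a$ to $b$. We write $J^*(b,L)$ for the optimal value, which is $\infty$ if no path is feasible. When $G\equiv1$, $W[p]$ is the Euclidean length $Eu[p]$, and (1.1) is the C-LCMCPP of Muhandiramge, Boland, and Wang [9]. The problem is nonconvex and may have a duality gap. We ask how much work a global solution requires, and how much of that work is due to the constraint.

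We first recall the continuous approaches. Variational methods, such as those in [18], produce extremals but do not by themselves establish global optimality. Without the constraint, the optimal value solves an Eikonal equation. The methods of Tsitsiklis [16] and Sethian [13] solve this equation on a grid of spacing $h$ in $O(h^{-d}\log(1/h))$ operations. Potter and Cameron [11] give higher order variants. Akian, Gaubert, and Liu [2] reduce the work under a growth assumption around the optimal paths.

For the constrained problem, Mitchell and Sastry [8] solve Eikonal equations for weighted sums of $F$ and $G$, which recovers only the convex part of the Pareto frontier. Kumar and Vladimirsky [7] remove this restriction by making the remaining budget a state variable. Their method allows Lipschitz data and state constraints, but its grid has $d+1$ dimensions. Even at first order convergence, accuracy $\varepsilon$ then requires about $\varepsilon^{-(d+1)}$ grid values.

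Network approaches replace (1.1) by a weight constrained shortest path problem. In [9], cellular networks with nodes on cell boundaries are shown to give convergent upper and lower bounds. The lower bounds reported there improve slowly: a gap of 19.5% remains with about 300,000 nodes. Better lower bounds, higher dimensions, and a general function $G$ are all posed there as future work. Borndörfer, Danecker, and Weiser [3] prove network error bounds for an unconstrained navigation problem. These are of first order in the node spacing.

In this paper we take $\Omega=\mathbb R^d$ and assume that $F$ and $G$ are bounded away from zero and have smoothness $s\ge2$. The case $s=2$ means a Lipschitz gradient. With the dimension and the bounds on the data fixed, we prove the following.

* The C-LCMCPP can be solved at all points of a grid of spacing $h$, with upper and lower bounds $O(h^s)$ apart, in total time $h^{-d}\log^{O(1)}(1/h)$ (Theorem 4.6). For general $G$ the same time gives lower bounds and paths that nearly attain them, but the paths may exceed the budget by $O(h^s)$.
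* For one end point, the whole Pareto frontier can be found with the same guarantees in time $O(h^{-d-\sigma})$, for any $\sigma>0$ (Corollary 4.7).
* If the bounds on the data are not too small, accuracy $h^s$ requires order $h^{-d}$ function values for any deterministic method, even for one end point and no constraint (Theorem 5.1).

Thus, in the worst case, the length constraint costs at most a polylogarithmic factor. In the plane with $s=2$, the work is about $\varepsilon^{-1}$, compared with $\varepsilon^{-3}$ for the augmented grid.

Smoothness cannot be exploited to the same extent when paths can run along a boundary. In planar rectangles, the Strong Exponential Time Hypothesis (SETH) rules out time $O(\varepsilon^{-\gamma})$ for every $\gamma<1/2$ and every $s$ (Theorem 5.3). For $s>4$ this exceeds the number of function values needed.

The algorithm rests on a dimension count. An optimal path is a ray determined by an initial direction and a multiplier, so there are $d$ parameters. At resolution $h$ this gives $h^{-d}$ rays of $h^{-1}$ steps each. We remove the factor $h^{-1}$ by letting rays share their work. As in [9], data are stored only on boundaries, here those of slabs of all dyadic widths. We show that the rays need only about $h^{-d}$ stored polynomials at each width, even when they focus or form caustics.

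Trading the length of a segment against its angular resolution is the principle of fast Radon transforms [4] and butterfly algorithms [5], where the curves or phases are given in advance. Composing interpolated flow maps is the idea of the phase flow method of Ying and Candès [17]; see also Fomel and Sethian [6]. Those methods tabulate a phase space, which here would have dimension $2d$. Our contribution is to tabulate only the part that is needed, bound its size, and obtain global optimality from it.

Section 2 fixes the setting. Section 3 reduces the problem to a family of rays, and section 4 gives the algorithm. Section 5 proves the two lower bounds on computational effort.

## 2. Problem formulation.

Fix $d\ge2$, $s\ge2$, and $M\ge2$, and let $r=\lceil s\rceil-1$. We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm.

DEFINITION 2.1. *The class $\mathcal F_{s,M}(\Omega)$ consists of the functions $F\ge1/M$ on $\Omega$ whose partial derivatives of order at most $r$ are bounded by $M$, and whose derivatives of order $r$ are Hölder continuous with exponent $s-r$ and constant $M$.*

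In sections 3 and 4 we assume that $\Omega=\mathbb R^d$, $F,G\in\mathcal F_{s,M}(\mathbb R^d)$, $0<L\le M$, and, after a translation, $a=0$. Feasible paths then have length at most $M^2$.

Positive constants $C$ and $c$ depend only on $d,s,M$ and may change from line to line. The algorithm may use these constants. We put

$$h=2^{-k},\qquad m=k^2,\qquad \delta=2^{-m/2},$$

where the integer $k$ is sufficiently large. Note that $\delta$ decreases faster than any power of $h$. The notation $\tilde O$ hides powers of $k$.

Time is measured in bit operations on a random access machine. An oracle returns $F$ or $G$ at a rational point to a requested precision, and we charge for the bits written and read. Budgets and end points are rationals with $\tilde O(1)$ bits.

DEFINITION 2.2. *An* $h$-target set *is a set $B$ of points $b$ with $0<\|b-a\|\le M^2$ whose mutual distances are at least $h$.*

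DEFINITION 2.3. *A real function on a box is* tame *if it extends holomorphically, with modulus at most $C$, to the polydisc that has the same center as the box and radii four times its side lengths.*

We use two standard facts about tensor product Chebyshev interpolation of degree $m$ in a fixed number of variables [15, Chaps. 8 and 15]. A tame function is interpolated with error at most $C2^{-m}$. The interpolation operator has norm $\log^{O(1)}m$ in the maximum norm, and so has norm at most $m$ for large $k$.

Numbers are rounded to $m^2$ bits. Interpolation, evaluation, and changes of polynomial basis on a rescaled box amplify errors by at most $2^{O(m)}$. Rounding errors are therefore absorbed in the terms $C2^{-m}$ below.

## 3. Reduction to a family of rays.

### 3.1. Analytic approximation.

We first replace the data by functions that are analytic at scale $h$, without losing the bound on their second derivatives.

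LEMMA 3.1. *Values of $F$ on $h\mathbb Z^d$, each known to within $h^s$, determine an entire function $f$, real on $\mathbb R^d$, such that:*

1. *$|f-F|\le Ch^s$ on $\mathbb R^d$;*
2. *on the strip $|\operatorname{Im}x|\le h$, we have $\operatorname{Re}f\ge1/(2M)$, and the derivatives of $f$ of order at most two are bounded by $C$;*
3. *$f$ and $\nabla f$ can be evaluated to $m^2$ bits, at points of a fixed real ball, in time $\tilde O(1)$.*

*If all the values equal $1$, then $f\equiv1$.*

*Proof.* For $j\in\mathbb Z^d$, let $P_j$ be the polynomial of degree at most $r$ in each variable that interpolates the values on $h(j+\{0,\dots,r\}^d)$. Define

$$\phi(t)=\pi^{-1/2}\int_0^1e^{-(t-\sigma)^2}d\sigma,\qquad f(x)=\sum_{j\in\mathbb Z^d}P_j(x)\prod_{i=1}^d\phi(x_i/h-j_i).$$

The integer translates of $\phi$ sum to $1$ on $\mathbb C$.

Fix a real $x_0$, let $T$ be the Taylor polynomial of $F$ of degree $r$ at $x_0$, and put $D_j=1+|j-x_0/h|$. The values defining $P_j$ differ from those of $T$ by at most $Ch^sD_j^s$, and interpolation reproduces $T$. Hence, for complex $x$ with $|x-x_0|\le2h$,

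$$|P_j(x)-T(x)|\le Ch^sD_j^{s+dr}.$$

The weight multiplying $P_j(x)$ has modulus at most $Ce^{-cD_j^2}$. Summing gives $|f-T|\le Ch^s$ on this polydisc, which proves property 1.

By Cauchy's estimates, the derivatives of $f-T$ of order at most two are $O(h^{s-2})=O(1)$ for $|x-x_0|\le h$. The coefficients of $T$ about $x_0$ are bounded and $T(x_0)\ge1/M$, so property 2 follows.

For property 3, discard the terms with $D_j>Cm$ and evaluate $\phi$ and $\phi'$ by their power series. ∎

Let $g$ be obtained from $G$ in the same way, with $g\equiv1$ for the C-LCMCPP. We write $J_h$, $W_h$, and $J_h^*$ for the quantities in (1.1) with $f,g$ in place of $F,G$.

### 3.2. Rays.

For $\lambda\in[0,1]$, put $n=(1-\lambda)f+\lambda g$ and consider

$$\frac{dx}{d\tau}=\frac ug,\qquad \frac{du}{d\tau}=\frac{\nabla n-(\nabla n\cdot u)u}{ng},\qquad \frac{dz}{d\tau}=\frac fg.\tag{3.1}$$

Here $u$ is the unit tangent, $\tau$ is the budget used, and $z$ is the cost incurred. We call $(x,u,\lambda,z,\tau)$ the *state*. The *ray* $(\theta,\lambda)$ is the solution with $x(0)=a$, $u(0)=\theta\in S^{d-1}$, and $z(0)=0$, taken for $-1\le\tau\le M+3$.

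By Lemma 3.1, the right-hand side of (3.1) is holomorphic, bounded, and $C$-Lipschitz when $|\operatorname{Im}x|\le h$, $|u|\le2$, and $\lambda$ is within $c$ of $[0,1]$. Gronwall's inequality gives two properties.

(R1) Over this range of times, a real solution is a $C$-Lipschitz function of its initial state and of $\tau$.

(R2) This function extends holomorphically and boundedly to complex arguments within $ch$ of the real ones.

For (R2), note that a perturbation of size $ch$ remains smaller than $h$, so the solution stays in the strip.

LEMMA 3.2. *Let $b\ne a$ and $L'\le M+1$. If $J_h^*(b,L')$ is finite, it is attained by a ray $(\theta,\lambda)$ stopped at some $\tau\le L'$, with either $\tau=L'$ or $\lambda=0$.*

*Proof.* Feasible paths have bounded length, and $J_h,W_h$ are lower semicontinuous under uniform convergence. The Arzelà–Ascoli theorem gives a minimizer $p$, which we parameterize with constant nonzero speed. Both functionals are differentiable at $p$ along Lipschitz variations that fix the end points.

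No variation makes both derivatives negative. By separation in $\mathbb R^2$, we therefore have $(1-\lambda)J_h'+\lambda W_h'=0$ for some $\lambda\in[0,1]$. If the constraint is slack, then $J_h'=0$ and we take $\lambda=0$.

In arc length, this equation reads $(nu)'=\nabla n$ in the sense of distributions. Thus $nu$ is Lipschitz, and hence so is $u$. Expanding the derivative and changing the parameter to $\tau$ gives (3.1). ∎

The ray need not minimize the weighted sum of $J_h$ and $W_h$. This is why a duality gap causes no difficulty.

### 3.3. Length correction.

The next lemma will make our paths exactly feasible for the C-LCMCPP.

LEMMA 3.3. *Suppose $\|b-a\|\le L$, $0<\eta\le1$, and $p$ joins $a$ to $b$ with $\|p'\|\le L+\eta$. Then a convex combination of $p$ and the segment $t\mapsto a+t(b-a)$ has length at most $L$ and cost at most $J[p]+C\sqrt\eta$.*

*Proof.* Put $D=\|b-a\|$ and $S=L+\eta$, and give the segment weight $\mu=\eta/(S-D)\le1$. The new speed is at most $(1-\mu)S+\mu D=L$. Since

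$$\int_0^1\|p'-(b-a)\|^2dt\le S^2-D^2,$$

the derivative changes in $L^2$ by at most $\mu\sqrt{S^2-D^2}\le\sqrt{\eta(S+D)}$. The path moves by at most the same amount. As $F$ is bounded and Lipschitz, the result follows. Rounding $\mu$ upward by at most $\eta$, within $[0,1]$, preserves both conclusions. ∎

## 4. A hierarchical cell construction.

### 4.1. Transfer maps.

A *frame* is a choice of one signed coordinate $t=\pm x_i$, with the other coordinates collected in $y\in\mathbb R^{d-1}$. Where $t$ increases along a solution of (3.1), we can use $t$ as the independent variable. With $q=dy/dt$, the equations become

$$
\begin{gathered}
y'=q,\qquad q'=(1+q\cdot q)\frac{\nabla_yn-q\,\partial_tn}{n},\qquad\lambda'=0,\\
z'=f\sqrt{1+q\cdot q},\qquad \tau'=g\sqrt{1+q\cdot q}.
\end{gathered}\tag{4.1}
$$

Put $v=(q,\lambda)\in\mathbb R^d$ and $\zeta=(y,v)$. Let $\mathcal D$ be the convex complex domain in which $|\operatorname{Im}t|,|\operatorname{Im}y|\le h$ and $v$ is within $c_0$ of $[-3,3]^{d-1}\times[0,1]$. For a small constant $c_0\le1/2$, the right-hand side of (4.1) is holomorphic on $\mathcal D$. It is also bounded by some $C_0\ge1$ and is $C_0$-Lipschitz in $\zeta$.

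Fix powers of two $\ell_0$ and $\kappa$ with $C_0\ell_0\le1/8$ and $16\kappa<c_0$. We use the norms

$$\|\zeta\|_\ell=|y|+\ell|v|.$$

LEMMA 4.1. *Let $\ell\le\ell_0$. Suppose two solutions of (4.1) remain in $\mathcal D$ on $[t_0,t_0+\ell]$, or on an initial part of it, and let $\Delta$ denote their difference there. Then*

$$A:=|\Delta y(t_0)|+\ell\sup|\Delta v|\le(1+4C_0\ell)\,\|\Delta\zeta(t_0)\|_\ell.$$

*Moreover, $\sup|\Delta y|\le A$, and $\|\Delta\zeta(t)\|_{\ell/2}\le A$ for $t\le t_0+\ell/2$.*

*Proof.* The last two claims follow from $y'=q$. The equation for $v$ gives

$$\sup|\Delta v|\le|\Delta v(t_0)|+C_0\ell\,(A+\sup|\Delta v|).$$

Multiplying by $\ell$ and adding $|\Delta y(t_0)|$ yields $A\le\|\Delta\zeta(t_0)\|_\ell+2C_0\ell A$. Now use $C_0\ell\le1/8$. ∎

DEFINITION 4.2. *A* slab *$I$ is a frame together with an interval $[i\ell,(i+1)\ell]$, where $i\in\mathbb Z$ and the width $\ell\in[h,\ell_0]$ is a power of two. Its* transfer map *$\Phi_I$ sends the initial value of $\zeta$ to its final value and the increments of $z$ and $\tau$. Its* cells *are the boxes of the grid with spacing $\kappa h$ in $y$ and $\kappa h/\ell$ in $v$, restricted to $0\le\lambda\le1$.*

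The map $\Phi_I$ is tame on every cell that contains a point with $|q|\le2$ and $|y|\le C$. To see this, note that the solution from the center of the cell keeps $|q|<3$. A point of the associated polydisc is within $8\kappa h$ of the center in the norm $\|\cdot\|_\ell$. By Lemma 4.1, its solution satisfies

$$|\Delta y|\le16\kappa h<h,\qquad|\Delta v|\le16\kappa<c_0$$

for as long as it remains in $\mathcal D$. It therefore cannot leave $\mathcal D$.

Short arcs are computed directly.

LEMMA 4.3. *A real solution of (3.1), or a real solution of (4.1) starting with $|q|\le2$, can be computed over an interval of length $O(h)$ with error $C2^{-m}$ in time $\tilde O(1)$.*

*Proof.* Split the interval into $O(1)$ parts of length at most $ch$, and write the equation as $Y'=R(t,Y)$. The complex existence theorem shows that $R(t,Y(t))$ is tame on each part. Let $\Pi$ denote Chebyshev interpolation on that part, and iterate

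$$Y\longmapsto Y(t_0)+\int_{t_0}^t\Pi[R(\cdot,Y)].$$

This map preserves a ball of radius $Chm$ about the constant function $Y(t_0)$, and has Lipschitz constant $Chm\le1/2$ there. It moves the exact solution by at most $C2^{-m}$. Hence $m$ iterations suffice. ∎

### 4.2. Tracing the rays.

The following procedure approximates $\Phi_I(\zeta)$. It stores polynomials in a balanced search tree that is kept between calls.

**Cross**$(I,\zeta)$:

1. If $I$ has width $h$, integrate by Lemma 4.3 and return the result.
2. Otherwise find a cell $Q$ of $I$ that contains $\zeta$.
3. If nothing is stored for $(I,Q)$, do the following at each Chebyshev node of $Q$. Call Cross on the first half of $I$ at the node, call it on the second half at the point returned, and add the increments. Store the interpolant of these results.
4. Return the value of the stored polynomial at $\zeta$, leaving $\lambda$ unchanged.

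A second procedure finds the state of a ray at a given $\bar\tau\in[0,M+1]$.

**Trace**$(\theta,\lambda,\bar\tau)$: Start from the initial state and repeat these steps.

1. Let $R=\bar\tau-\tau$. If $R<4C_0h$, integrate (3.1) up to $\bar\tau$ by Lemma 4.3 and stop.
2. Choose a frame in which $t$ increases and $|q|\le1$. Let $\ell$ be the largest power of two not exceeding $\min\{\ell_0,R/(4C_0)\}$. Let $t'$ be the multiple of $\ell$ in $[t+\ell,t+2\ell)$.
3. Split $[t,t']$ into an interval shorter than $h$, followed by at most $k+2$ slabs. Advance over the first by Lemma 4.3 and over the slabs by Cross.

The running time depends on how many cells are used, which we control with the next lemma. For a slab $I$ starting at $t_0$, let $\Sigma_I$ be the set of values of $\zeta$ with which rays cross $t=t_0$ in the positive direction with $|q|\le2$.

LEMMA 4.4. *For $0<\rho\le1$, the set $\Sigma_I$ can be covered by $C\rho^{-d}$ sets of diameter at most $C\rho$.*

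*Proof.* Partition $S^{d-1}\times[0,1]$ into $C\rho^{-d}$ sets of diameter at most $\rho$. Since $du/d\tau$ is bounded, we can also partition the range of $\tau$ into $O(1)$ intervals such that a ray making one of these crossings has $dt/d\tau\ge c$ throughout the interval containing it.

Consider two crossings, by rays $\omega_1,\omega_2$ in the same set, at times $\tau_1,\tau_2$ in the same interval. By (R1),

$$c|\tau_1-\tau_2|\le|t(\omega_1,\tau_2)-t_0|=|t(\omega_1,\tau_2)-t(\omega_2,\tau_2)|\le C\rho.$$

By (R1) again, the two crossing states differ by at most $C\rho$. ∎

THEOREM 4.5. *Any $N$ calls to Trace take total time $\tilde O(N+h^{-d})$, and each returns the state with error at most $Ck^2\delta$.*

*Proof. Accuracy of Cross.* Consider a call with $|q|\le3/2$ and bounded $y$. We show together, by induction over the execution, that all resulting calls have $|q|\le2$ and error at most $\delta$.

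Passing from a call of width $\ell$ to one of its subcalls changes $q$ by at most $\kappa h/\ell+C_0\ell/2+\delta$. The sum over all widths is at most $\kappa+C_0\ell_0+k\delta<1/2$. Likewise $y$ stays bounded. The transfer maps are therefore tame on all cells used.

Let $e_\ell$ be the largest error at width $\ell$. Exact transfer maps are $C$-Lipschitz, so

$$e_h\le C2^{-m},\qquad e_\ell\le C2^{-m}+Cm\,e_{\ell/2}.$$

These bounds hold on whole cells, so they also cover later uses of a stored polynomial. Since $m=k^2$, they give $e_\ell\le(Cm)^{k+1}2^{-m}\le\delta$.

*Accuracy of Trace.* During one round, $t$ increases by between $\ell$ and $2\ell$. Thus $|q|\le1+2C_0\ell_0+Ck\delta\le3/2$, as required above. Also $\ell\ge cR$, so $\tau$ increases by between $cR$ and $R/2+Ck\delta$. There are consequently $O(k)$ rounds and $O(k^2)$ steps.

Each step ends within $C\delta$ of a state on the exact solution through the state where it began. By (R1), each such error grows by at most a factor $C$ over the entire remaining time. Every computed state is thus within $Ck^2\delta$ of a state of the ray. Since $\tau$ is part of the state, the error bound follows.

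*Location of the calls.* Suppose Trace calls Cross$(I,\zeta)$. The exact ray is transversal to $t=t_0$ at the nearby state just found. It therefore crosses that hyperplane at a point of $\Sigma_I$ within $Ck^2\delta\le h$ of $\zeta$. This ray keeps $|q|\le2$ throughout $I$, and we compare all resulting calls with it.

Suppose a call of width $\ell$ is at distance $\mu$ from the ray in the norm $\|\cdot\|_\ell$. The nodes of its cell are then at distance at most $\mu+2\kappa h$. By Lemma 4.1, its subcalls are at distance at most

$$(1+4C_0\ell)(\mu+2\kappa h)+2\delta$$

in the norm $\|\cdot\|_{\ell/2}$. There are at most $k+1$ widths, and the product of the factors $1+4C_0\ell$ is at most $e^{8C_0\ell_0}\le e$. Hence every call Cross$(I,\zeta)$, at every width $\ell$, satisfies

$$\inf_{\zeta^*\in\Sigma_I}\|\zeta-\zeta^*\|_\ell\le Ckh.\tag{4.2}$$

*Number of cells.* Apply Lemma 4.4 with $\rho=h/\ell$. After enlargement as in (4.2), a covering set meets at most $Ck/\ell$ grid intervals in each of the $d-1$ coordinates of $y$. It meets at most $Ck$ in each of the $d$ coordinates of $v$. The number of cells of $I$ that can ever be used is therefore at most

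$$C(\ell/h)^d\,(Ck/\ell)^{d-1}(Ck)^d\le Ck^{2d-1}\ell\,h^{-d}.$$

The rays lie in a bounded set, so only $O(1/\ell)$ slabs of width $\ell$ occur. Summing over widths, we store at most $Ck^{2d}h^{-d}$ polynomials.

Building one polynomial makes $\tilde O(1)$ direct calls to Cross. Apart from the building of other polynomials, these calls and the interpolation take time $\tilde O(1)$. The same is true of one call to Trace. This proves the time bound. ∎

### 4.3. Upper and lower bounds.

We can now search all the rays.

THEOREM 4.6. *Let $\Omega=\mathbb R^d$, $s\ge2$, $F,G\in\mathcal F_{s,M}(\mathbb R^d)$, and $0<L\le M$, and let $B$ be an $h$-target set. A deterministic algorithm computes, in total time $\tilde O(h^{-d})$, numbers $LB(b)\in\mathbb R\cup\{\infty\}$ with*

$$LB(b)\le J^*(b,L)\qquad\text{for all }b\in B.$$

*For each $b$ with $LB(b)<\infty$, it can then output, in time $\tilde O(h^{-1})$, a piecewise polynomial path $p_b$ from $a$ to $b$ with*

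$$J[p_b]\le LB(b)+Ch^s,\qquad W[p_b]\le L+Ch^s.$$

*For the C-LCMCPP the path satisfies $Eu[p_b]\le L$, so that*

$$LB(b)\le J^*(b,L)\le J[p_b]\le LB(b)+Ch^s.$$

*In particular, a gap of $\varepsilon$ is reached in time $\varepsilon^{-d/s}\log^{O(1)}(1/\varepsilon)$.*

*Proof.* Choose a rational $L'=L+O(h^s)$ such that $W[p]\le L$ implies $W_h[p]\le L'$. For the C-LCMCPP take $L'=L$, and assign $\infty$ to targets with $\|b-a\|>L$. In both cases Lemma 3.1 gives

$$J_h^*(b,L')\le J^*(b,L)+Ch^s.\tag{4.3}$$

Let $\eta$ be a power of two in $(h^{2s}/2,h^{2s}]$.

By Lemma 3.2, we need only two families of stopped rays: those with $\tau=L'$, and those with $\lambda=0$ and $0\le\tau\le L'$. Each family has $d$ parameters. Writing $\theta=w/\|w\|$, with $w$ on a face of $[-1,1]^d$, parameterizes them by $4d$ unit cubes.

Divide these cubes into $O(h^{-d})$ subcubes $Q$ of side $ch$. By (R2), the end point $x(\xi)$ and the cost $z(\xi)$ are tame functions of $\xi\in Q$. Calling Trace at the Chebyshev nodes gives polynomials $X_Q,Z_Q$ that approximate them on $Q$ with error at most $Cmk^2\delta\le\eta$. By Theorem 4.5, this takes time $\tilde O(h^{-d})$ in total.

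By (R1), $X_Q(Q)$ has diameter $O(h)$. Only $O(1)$ targets can be within $\eta$ of it, and we locate them by sorting $B$ into grid cubes. For each candidate pair $(Q,b)$, consider

$$\min\{Z_Q(\xi):\ \xi\in Q,\ |X_Q(\xi)-b|\le\eta\}.\tag{4.4}$$

In a fixed number of variables, the feasibility of polynomial inequalities with rational coefficients can be decided in time polynomial in their number, degree, and bit length [12]. We bisect first on the objective value and then on the coordinates. In time $\tilde O(1)$, this either shows that (4.4) is infeasible or gives a rational $\xi\in Q$ within $\eta$ of an $\eta$-optimal solution.

For each $b$, keep the point $\xi_b$ with the least value of $Z_Q(\xi)$, and call this value $z_b$. Put $z_b=\infty$ if there is no such point. If $J_h^*(b,L')$ is finite, the optimal ray of Lemma 3.2 is feasible in one of the problems (4.4). Since $x$ and $z$ are Lipschitz, we obtain

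$$z_b\le J_h^*(b,L')+C\eta$$

and, when $z_b$ is finite,

$$|x(\xi_b)-b|\le C\eta,\qquad |z(\xi_b)-z_b|\le\eta.$$

By (4.3), $LB(b)=z_b-Ch^s$ is a valid lower bound.

To construct the path, follow the ray $\xi_b$ in $O(1/h)$ steps using Lemma 4.3. Interpolate its velocity on each step and integrate. This gives a piecewise polynomial curve whose position and velocity are within $\eta$ of those of the ray. Rescale the parameter to $[0,1]$, and add a linear function of size $O(\eta)$ so that the curve ends at $b$. These changes alter $J_h$ and $W_h$ by $O(\eta)$, and Lemma 3.1 gives the stated bounds on $J$ and $W$.

For the C-LCMCPP, the curve has speed at most $L+C\eta$. Lemma 3.3 makes it feasible at an additional cost of $C\sqrt\eta\le Ch^s$. ∎

We can instead fix the end point and vary the budget.

COROLLARY 4.7. *Under the assumptions of Theorem 4.6, fix $b$ and $\sigma>0$. In time $O(h^{-d-\sigma})$ one can build a table that returns, for any $L\in(0,M]$ and in time $\tilde O(1)$, a number $LB(b)$ with the properties stated in that theorem. The constants may depend on $\sigma$.*

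*Proof.* Divide the parameters $(\theta,\lambda)$ into $O(h^{-d})$ cubes of side $h$. The central ray of a cube has bounded curvature and speed bounded below. For each $\rho\ge h$, the times at which it is within $C\rho$ of $b$ are therefore covered by $O(1)$ intervals of length $\rho$. Repeated halving with Trace finds such intervals for $\rho=h$. This leaves $O(h^{-d})$ cubes in $(\theta,\lambda,\tau)$ that contain all stopped rays ending at $b$.

Subdivide these into cubes $Q$ of side about $h^{1+\sigma'}$, where $\sigma'=\sigma/(2d+2)$. By (R2), interpolation of a fixed degree, depending on $\sigma$, now has error at most $\eta$. Add the constraint $\tau\le L'$ to (4.4). By quantifier elimination [12], the optimal value as a function of $L'$ consists of $O(1)$ algebraic arcs of bounded degree, computable in time $\tilde O(1)$.

The lower envelope of $N$ such arcs can be computed in $N^{1+o(1)}$ algebraic operations of bounded degree [14, Chap. 6]. Here $N=O(h^{-d-\sigma/2})$. Given $L$, a binary search in the envelope finds the best cube for $L'$. We then finish as in Theorem 4.6. ∎

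## 5. Lower bounds on computational effort.

### 5.1. Function evaluations.

We combine the usual adversary argument [10] with Maxwell's fish-eye lens, in which optimal paths fill an open set.

THEOREM 5.1. *Let $\Omega=\mathbb R^d$, $G\equiv1$, $b=-a=(1,0,\dots,0)$, and $L=3$. Let $M$ be sufficiently large in terms of $d$ and $s$. For small $\varepsilon$, any deterministic algorithm that finds $J^*(b,L)$ to within $\varepsilon$ for all $F\in\mathcal F_{s,M}(\mathbb R^d)$ uses at least $c\varepsilon^{-d/s}$ values of $F$ in the worst case. The same holds without the length constraint.*

*Proof.* Choose $F_0\in\mathcal F_{s,M/2}(\mathbb R^d)$ with $F_0(x)\ge(1+\|x\|^2)^{-1}$, and with equality for $\|x\|\le2$. Stereographic projection identifies the metric $(1+\|x\|^2)^{-1}\|dx\|$ with a sphere of radius $1/2$, on which $a$ and $b$ are antipodal. Every path therefore costs at least $\pi/2$.

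The circular arcs from $a$ to $b$ that are close to the segment are feasible and cost exactly $\pi/2$. They are the level curves of $(x_2,\dots,x_d)/(1-\|x\|^2)$, so they smoothly foliate a small cube about the origin.

Suppose the algorithm uses $N\ge1$ values on input $F_0$. Divide the cube into at least $2N$ equal subcubes, with side $\rho$ of order $N^{-1/d}$. In each subcube whose interior contains no query, place a translate of a fixed nonnegative smooth bump, scaled to that subcube and to height $c\rho^s$. Let $\varphi$ be the sum of the bumps. Then $F_0-\varphi\in\mathcal F_{s,M}(\mathbb R^d)$ and $\int\varphi\,dx\ge c\rho^s$.

By Fubini's theorem, the line integral of $\varphi$ along one of the arcs is at least $c\rho^s$. The optimal values for $F_0$ and $F_0-\varphi$ thus differ by at least $cN^{-s/d}$. The algorithm gives the same answer for both, so $2\varepsilon\ge cN^{-s/d}$. ∎

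### 5.2. Paths along a boundary.

In free space, the initial state determines an entire extremal. Along a boundary, different extremals can merge and later separate. We use this to encode a sequence of independent choices.

Notation in this subsection is independent of section 4. Let $G\equiv1$ and

$$\Omega_K=[0,10K]\times[0,1],\qquad a=(0,0),\qquad b=(10K,0),$$

with coordinates $(x,y)$. By rounding $s$ upward and increasing $M$, we may assume that $s$ is an integer. The auxiliary functions $\beta,\chi,\omega,\vartheta$ below are fixed piecewise polynomials of class $C^{s+1}$ with rational data.

Let $\beta$ be odd with period $10$, nondecreasing on $[0,1]$, equal to $\beta_0>0$ on $[1,4]$, and nonincreasing on $[4,5]$. Scale it so that $|\beta|,|\beta'|\le1/10$. Put

$$U(x,y)=x+\tfrac23\beta(x)y^{3/2},\qquad e=\nabla U/\|\nabla U\|.$$

Then $U$ is $C^1$, $U_x\ge14/15$, and $U=x$ on the lines $x\in5\mathbb Z$.

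Let $0\le\chi(y)\le1$ vanish near $0$ and equal $1$ for $y\ge\beta_0^2$. Write $\beta'_\pm=\max\{\pm\beta',0\}$, and define $n>0$ by

$$n^2=1+\beta^2y+\tfrac49\beta'^2y^3+\tfrac43\big(\beta'_+\,y-\beta'_-\,\chi(y)y^{3/2}\big).$$

The supports of $\beta'_+$ and $\beta'_-$ are separated, so $n\in C^s(\Omega_K)$. Moreover,

$$n^2-\|\nabla U\|^2=\tfrac43\big(\beta'_+(y-y^{3/2})+\beta'_-(1-\chi)y^{3/2}\big)\ge0.\tag{5.1}$$

For $u\in[1,2]$, define the *track* $P_u$ from $(0,0)$ to $(10,0)$ as follows. It follows $y=0$ up to $x=u$, the parabola $\sqrt y=\beta_0(x-u)/2$ up to $x=4$, and the field $e$ up to $x=5$. It is then reflected in $x=5$.

The whole track is an integral curve of $e$. It stays in $\Omega_K$ because $|d\sqrt y/dx|\le|\beta|/(2U_x)<1/16$. It has $y\ge\beta_0^2$ on $[4,6]$, so (5.1) vanishes everywhere along it.

Write its length as $10+D(u)$. On $[4,5]$, its height decreases with $u$, and its slope $\beta\sqrt y/U_x$ is nondecreasing in $y$. The parabola contributes

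$$2\int_0^{4-u}\Big(\sqrt{1+\beta_0^4t^2/4}-1\Big)dt$$

to $D(u)$. It follows that $-C\le D'\le-c<0$. On $[4,5]$ the track solves a fixed piecewise analytic equation away from $y=0$. Taylor integration and bisection therefore compute $D$ and $D^{-1}$ to $j$ bits in time polynomial in $j$.

We now penalize all but selected tracks. For $0\le i<K$, let $A_i\subset[5/4,7/4]$ be a nonempty finite set whose points are at least $\rho$ apart, where $\rho\le1/4$. Let $\omega$ be nondecreasing on $[0,\infty)$, equal to $t^2$ near $0$, and constant for $t\ge1/3$. Let $\vartheta$ be positive on $(3,4)$ and zero elsewhere. For $0\le x\le10$, define

$$\varphi(10i+x,y)=\vartheta(x)\,\rho^s\,\omega\!\left(\frac{\operatorname{dist}(x-2\sqrt y/\beta_0,\ A_i)}{\rho}\right),\qquad F=n+\varphi-\tfrac12.$$

Where $\vartheta\ne0$ and $y<\beta_0^2/4$, the factor involving $\omega$ is constant. Thus $\varphi$ has bounded derivatives up to order $s$. Consequently $F\in\mathcal F_{s,M}(\Omega_K)$, with $M$ depending only on $s$.

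For a path from $a$ to $b$ parameterized by arc length, integrating $\nabla U\cdot p'$ gives

$$J[p]=10K-\tfrac12Eu[p]+E[p],\tag{5.2}$$

where

$$E[p]=\int\Big(n-\|\nabla U\|+\varphi+\tfrac12\|\nabla U\|\,\|p'-e\|^2\Big)\ge0.$$

A concatenation of translated tracks with parameters $u_i\in A_i$ has $E=0$. The next lemma is a stable converse. From here on, constants may also depend on $K$.

LEMMA 5.2. *If $E=E[p]\le c\rho^s$, there are $u_i\in A_i$ such that*

$$\Big|Eu[p]-\sum_{i=0}^{K-1}\big(10+D(u_i)\big)\Big|\le C\Delta,\qquad\text{where }\Delta=(\rho^{2-s}E)^{1/2}.$$

*Proof.* Note that $\sqrt E\le\Delta\le\sqrt c\,\rho$. The calculation leading to (5.2) shows that a subarc from $R$ to $R'$ has length at most

$$\tfrac{15}{14}\big(U(R')-U(R)+E\big).\tag{5.3}$$

In particular $Eu[p]\le C$, and the Cauchy–Schwarz inequality gives

$$\int\|p'-e(p)\|\le C\sqrt E.\tag{5.4}$$

For each $i$, take the subarc that ends at the first visit to $x=10(i+1)$ and begins at the last preceding visit to $x=10i$. Each remaining subarc begins and ends on one line $x=10i$. By (5.3), the remaining subarcs have total length at most $CE$. It is therefore enough to treat one selected subarc, say that with $i=0$.

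This subarc has length at least $1/2$ in the strip $13/4\le x\le15/4$. It thus contains a point $R_0$ of that strip with $\varphi(R_0)\le2E$. Since $\omega(t)\ge c\min\{t^2,1\}$, the value of $x-2\sqrt y/\beta_0$ at $R_0$ is within $C\Delta$ of some $u\in A_0$. Hence $R_0$ is within $C\Delta$ of the point $R_0^*$ of $P_u$ with the same abscissa.

For $y>0$, the Jacobian of $e$ is bounded apart from the term $\beta/(2\sqrt y\,\|\nabla U\|)$ in $\partial_ye_2$. This term is nonnegative for $0\le x\le5$ and nonpositive for $5\le x\le10$. The part of $P_u$ before $R_0^*$ has $x\le15/4$. The part after $R_0^*$ is bounded away from $y=0$ until beyond $x=6$. Consequently, for $R^*\in P_u$ and $R\in[0,10]\times[0,1]$ within a small fixed distance of it,

$$\pm\big(e(R)-e(R^*)\big)\cdot(R-R^*)\le C\|R-R^*\|^2,$$

with the plus sign after $R_0^*$ and the minus sign before it.

Follow the subarc and the track at unit speed from $R_0$ and $R_0^*$, first forward and then backward. By (5.4) and Gronwall's inequality, they stay within $C\Delta$ of each other until one of them ends on $x=10$ or $x=0$. The other is then within $C\Delta$ of that line. Its remaining length is at most $C\Delta$ by (5.3), which also holds for the track with $E=0$. The two lengths thus differ by at most $C\Delta$. ∎

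SETH asserts that for every $\sigma>0$ there is a $j$ such that $j$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\sigma)N})$. We use the following theorem of Abboud, Bringmann, Hermelin, and Shabtay [1], who also apply it to constrained paths in graphs. *Under SETH, for every $\gamma'<1$ there is a $\sigma>0$ such that Subset Sum with $N$ integers and target $T$ cannot be solved in time $O(T^{\gamma'}2^{\sigma N})$.*

THEOREM 5.3. *Assume SETH. For every $s\ge2$ there is an $M$ with the following property. For every $0<\gamma<1/2$, there is a $K$ such that no deterministic algorithm finds the optimal value of the C-LCMCPP on $\Omega_K$ to within $\varepsilon$ in time $O(\varepsilon^{-\gamma})$ for all $F\in\mathcal F_{s,M}(\Omega_K)$ and all budgets $L\le11K$ with $O(\log(1/\varepsilon))$ bits.*

*Proof.* Take a Subset Sum instance with $N$ positive integers, each at most the target $T$. Split the integers into $K-1$ nearly equal groups, and put

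$$\nu=2^{\lceil N/(K-1)\rceil},\qquad H=2NT,\qquad T'=T+K\nu H.$$

List the subset sums of group $i$ as $t_{i1},\dots,t_{i\nu}$, repeating entries if necessary. Define

$$S_0=\{jH:0\le j\le K\nu\},\qquad S_i=\{t_{ij}+jH:1\le j\le\nu\}\quad(1\le i<K).$$

One can choose an element of each $S_i$ with total $T'$ exactly when the instance is solvable. Necessity follows by reduction modulo $H$. For sufficiency, $S_0$ supplies the missing multiple of $H$. The elements of each set lie in $[0,2K\nu H]$ and are at least $H/2$ apart.

Put

$$D_0=D(7/4),\qquad \alpha=\frac{D(5/4)-D_0}{2K\nu H}.$$

Choose $\rho=c/\nu$, and then a power of two $\varepsilon$ that is a sufficiently small constant multiple of $\alpha^2\rho^{s-2}$, up to a factor of two. Thus $1/\varepsilon=O(N^2T^2\nu^s)$.

For each $t\in S_i$, put into $A_i$ a rational $u\in[5/4,7/4]$ with

$$|D(u)-D_0-\alpha t|\le\varepsilon/K.$$

The bounds on $D'$ ensure that these points are $\rho$ apart. Let $L_0=K(10+D_0)+\alpha T'$, and choose a dyadic rational $L\in[L_0+\varepsilon,L_0+2\varepsilon]$. The tracks have slopes below $1/10$ in absolute value, so $L\le11K$.

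If the instance is solvable, the corresponding tracks give a path with $E=0$ and length in $[L-3\varepsilon,L]$. By (5.2),

$$J^*(b,L)\le10K-L/2+2\varepsilon.$$

Conversely, suppose a feasible path has cost at most $10K-L/2+5\varepsilon$. Then (5.2) gives $E\le5\varepsilon$ and $L-Eu[p]\le10\varepsilon$. Since $\alpha\le C\rho$, Lemma 5.2 applies. It yields elements $t_i\in S_i$ with

$$\alpha\Big|\sum_it_i-T'\Big|\le C(\rho^{2-s}\varepsilon)^{1/2}+13\varepsilon<\alpha.$$

The sum is an integer, so it equals $T'$. An $\varepsilon$-approximation of $J^*(b,L)$ therefore decides the instance.

Constructing the sets takes time $\nu\cdot\operatorname{poly}(N,\log T)$. An oracle call needs one binary search and $O(1)$ arithmetic operations and square roots, each nearly linear in the number of bits. An algorithm with running time $O(\varepsilon^{-\gamma})$ would thus solve Subset Sum in time

$$(\nu+\varepsilon^{-\gamma})\operatorname{poly}(N,\log T)=O\big(T^{\gamma+1/2}\,2^{sN/(K-1)}\big).$$

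For large $K$, this contradicts [1] with $\gamma'=\gamma+1/2$. ∎

On a fixed rectangle, $O(\varepsilon^{-2/s})$ values determine $F$ uniformly to within $O(\varepsilon)$, and hence determine the optimal value to that accuracy. For $s>4$, Theorem 5.3 therefore gives a conditional separation between the information needed and the time needed to use it. Theorems 4.6 and 5.1 show that in free space these agree up to logarithmic factors.

## 6. Conclusion.

For uniformly positive costs of smoothness $s\ge2$ on $\mathbb R^d$, with $M$ fixed and not too small, the deterministic complexity of the C-LCMCPP is $\varepsilon^{-d/s}$ up to logarithmic factors. This effort gives an exactly feasible path and a guaranteed lower bound, and it matches the worst-case effort for the unconstrained problem. The method also handles a general line integral constraint, with an $O(\varepsilon)$ excess in the budget.

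These results are asymptotic. The constants from Gronwall's inequality grow rapidly with $M$, the logarithmic factors have not been optimized, and we have not tested the algorithm numerically. It also does not cover the merely Hölder continuous, possibly vanishing costs allowed in [9], for which an initial state need not determine an extremal.

The complexity for $s<2$ is left open here, as is the effect of several constraints. For convex polygons, it would be of interest to know whether the exponent $\max\{2/s,1/2\}$ suggested by our two lower bounds can be attained.
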